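# Exact rates of accelerated prox-linear methods when the composition is convex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated prox-linear method of Drusvyatskiy and Kempton minimizes $g+h\circ c$ at the rate $\mathcal O(1/N^2)$ when a convexity parameter $r$ of the pair $(h,c)$ vanishes. We determine its behavior when $h\circ c$ is convex but $r>0$. On a domain of diameter $M$, with the standard stepsize and for all large $N$, its worst-case error is $\Theta(rM^2/\sqrt N)$. This is polynomially worse than the error of the unaccelerated method. The algorithm switches between two updates, and in the same regime no switching rule improves on $\Theta(rM^2/N)$, the rate of the later variant of Drusvyatskiy and Paquette. The known stationarity bounds for both algorithms are also sharp in this regime. Finally, we give a planar example in which $h$ is the Euclidean norm and $h(c(x))=\|x\|^2$. There the unaccelerated method converges linearly, the accelerated method started near the minimizer has error of exact order $1/N$, and unconstrained FISTA extrapolation diverges exponentially.

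**Key words.** Composite minimization, prox-linear method, Gauss-Newton, acceleration, lower bounds

**AMS Subject Classification.** *Primary* 90C25, 90C60; *Secondary* 65K05, 90C30.

## 1 Introduction

We study momentum methods for the problem

$$\min_x\ F(x):=g(x)+h(c(x)),\tag{1}$$

with $g$ and $h$ convex and $c$ smooth. The prox-linear method [9] repeatedly linearizes $c$ and takes a proximal step on the resulting convex model. Building on FISTA [2] and on the work of Ghadimi and Lan [7], Drusvyatskiy and Kempton [4] added momentum to this iteration. Their scheme extrapolates as FISTA does while the steps are short, and solves a second subproblem when a step is long.

The guarantees in [4] depend on the smoothness constant $\mu$ of the composition, the diameter $M$ of $\operatorname{dom}g$, and a parameter $r\in[0,\mu]$. The latter bounds the negative curvature of $\langle w,c(\cdot)\rangle$ over all $w\in\operatorname{dom}h^\star$. After $N$ iterations, the smallest squared prox-gradient is $\mathcal O(\mu^2M^2/N^3+r\mu M^2/N)$. If $r=0$, the error in function values is $\mathcal O(\mu M^2/N^2)$.

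The condition $r=0$ implies that $h\circ c$ is convex. When $h$ is the identity, the two conditions coincide. In general they are far apart: if $h$ is a norm, then $r=0$ forces $c$ to be affine. It is therefore natural to ask whether $r$ is an artifact of the proof, and whether convexity of $h\circ c$ already yields acceleration.

The closest result is due to Drusvyatskiy and Paquette [5, Section 8], whose variant solves the second subproblem in every iteration. Their analysis separates the nonconvexity of $h\circ c$ from that of the pair $(h,c)$. For convex $h\circ c$, it replaces the term $r\mu M^2/N$ by $r\mu M^2/N^2$. Two such constants also enter a recent analysis of accelerated Gauss-Newton methods [14], and oracle lower bounds for nonlinear systems appear in [13]. The term of order $N^{-3}$ is sharp for the smooth convex fast gradient method [6]. For nonconvex additive problems, convergence is known when the momentum stays below a threshold smaller than one [12]. We know of no earlier lower bound for the terms involving $r$ when the objective is convex.

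We show that these terms cannot be improved, and we find the exact rates in function values. For large $N$, the method of [4] has worst-case error $\Theta(rM^2/\sqrt N)$, whereas the prox-linear method without momentum achieves $\mathcal O(\mu M^2/N)$. The best rate obtainable by changing the step-length test is $\Theta(rM^2/N)$. These are statements about a family of algorithms. They do not exclude faster methods of a different design.

Our examples draw on three known ideas. Momentum amplifies oracle errors [3], it can destabilize linear iterations with nonreal spectrum (see [1]), and cycles over roots of unity are useful counterexamples for momentum methods [8]. In our setting every subproblem is solved exactly and the objective is convex. The instability comes from the linearization of $c$.

### 1.1 Notation

Norms of vectors are Euclidean, and norms of derivatives are operator norms. We identify $\mathbf R^2$ with $\mathbf C$, so that $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. We write $h^\star$ for the Fenchel conjugate of $h$ and $F^*$ for the minimal value of $F$. The normal cone to a convex set $P$ at $x\in P$ is $N_P(x)$.

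## 2 Main results

We use the assumptions of [4]:

- (*i*) $g\colon\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is proper, closed and convex, and $\operatorname{diam}(\operatorname{dom}g)\le M$;
- (*ii*) $h\colon\mathbf R^m\to\mathbf R$ is convex and $L$-Lipschitz;
- (*iii*) $c\colon\mathbf R^n\to\mathbf R^m$ has a $\beta$-Lipschitz Jacobian.

Set $\mu:=L\beta$. Let $r\in[0,\mu]$ be such that $\langle w,c(\cdot)\rangle+\frac r2\|\cdot\|^2$ is convex for all $w\in\operatorname{dom}h^\star$. We then say that the problem has *constants* $(\mu,r,M)$.

Fix $\lambda>\mu$, denoted $\tilde\mu$ in [4]; the standard choice is $\lambda=2\mu$. The prox-linear step and the prox-gradient are

$$S(y):=\operatorname*{argmin}_x\Big\{g(x)+h\big(c(y)+\nabla c(y)(x-y)\big)+\tfrac\lambda2\|x-y\|^2\Big\},\qquad \mathcal G(y):=\lambda\big(y-S(y)\big).$$

The *prox-linear method* is the iteration $x_k=S(x_{k-1})$. The accelerated methods have the following form.

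> **Algorithm 1:** Accelerated prox-linear template
>
> **Initialize:** $x_0=v_0\in\operatorname{dom}g$.
>
> **For** $k=1,2,\dots$, set
> $$a_k=\tfrac2{k+1},\qquad y_k=a_kv_{k-1}+(1-a_k)x_{k-1},\qquad x_k=S(y_k),$$
> and apply one of the two updates
> $$v_k=x_{k-1}+\tfrac1{a_k}(x_k-x_{k-1}),\tag{E}$$
> $$v_k=\operatorname*{argmin}_z\Big\{g(z)+\tfrac1{a_k}h\big(c(y_k)+a_k\nabla c(y_k)(z-v_{k-1})\big)+\tfrac{\lambda a_k}2\|z-v_{k-1}\|^2\Big\}.\tag{P}$$

The method of [4], which we call *DK*, applies (E) if

$$(1-a_k)\|x_k-x_{k-1}\|\le M\sqrt{a_k},\tag{2}$$

and (P) otherwise. The method of [5], which we call *DP*, always applies (P). We run both without a stopping criterion.

Momentum can be harmful even for the simplest convex objective.

**Example 2.1** (A spiral residual)**.** For a positive integer $q$, define $c\colon\mathbf C\to\mathbf C$ by

$$c(x):=|x|^2\exp\big(iq(\arg x+\log|x|)\big),\qquad c(0):=0,$$

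and let $h:=|\cdot|$. Then $h(c(x))=|x|^2$, and for $g=0$ the map $S$ is the modified Gauss-Newton step of [10]. We verify in Section 3.2 that $\nabla c$ is Lipschitz. We take $\mu$ to be its least Lipschitz constant.

**Theorem 2.2** (A fixed problem in the plane)**.** *Fix $K>1$. For all sufficiently large $q$, the following hold in Example 2.1 with $\lambda=K\mu$.*

1. *If $g=0$, or $g$ is the indicator of a disk centered at the origin, the prox-linear method converges linearly.*
2. *Let $g=0$, and let $b_k\in[0,1]$ be any sequence tending to one. For every $y_1=x_0\ne0$, the iteration*
$$x_k=S(y_k),\qquad y_{k+1}=x_k+b_k(x_k-x_{k-1})$$
*satisfies $\lim_k|x_k|^{1/k}>1$. This includes Algorithm 1 with (E) applied at every step.*
3. *Let $g$ be the indicator of $\{|x|\le M/2\}$. There are constants $C_1,C_2>0$, depending only on $K$ and $q$, such that for every $x_0\neq0$ close enough to the origin, DK satisfies*
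$$C_1M^2/k\le F(x_k)-F^*\le C_2M^2/k\qquad\text{for all large }k.$$
*Moreover, $\min_{j\le N}\|\mathcal G(y_j)\|^2$ has exact order $1/N$ as $N\to\infty$.*

Thus the test (2) cannot be dropped, even for strongly convex objectives. With the test, function values converge on every convex problem, at the following rate.

**Theorem 2.3** (Upper bound)**.** *Suppose that the problem has constants $(\mu,r,M)$ and that $F$ is convex. For every $\lambda>\mu$ and $N\ge1$, DK satisfies*

$$F(x_N)-F^*\le500\left(\frac{rM^2}{\sqrt N}+\frac{\lambda M^2}N\right).$$

Our main result shows that the slow first term is attained. It also limits every other way of choosing between (E) and (P).

**Theorem 2.4** (Lower bounds)**.** *There is an absolute constant $\gamma>0$ with the following property. Let $0<r\le\mu$, $M>0$ and $\lambda=2\mu$, and let $N\ge N_0$, where $N_0$ depends only on $r/\mu$. For each statement below, there are a problem in $\mathbf R^5$ with constants $(\mu,r,M)$ and with $h\circ c$ convex on $\mathbf R^5$, and a starting point, for which the statement holds.*

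1. *DK satisfies, for all $1\le k\le N$,*
$$F(x_k)-F^*\ge\gamma\frac{rM^2}{\sqrt N}\qquad\text{and}\qquad\|\mathcal G(y_k)\|^2\ge\gamma\frac{r\mu M^2}N.$$
2. *Every run of Algorithm 1, however the updates are chosen, satisfies, for all $1\le k\le N$,*
$$F(x_k)-F^*\ge\gamma\frac{rM^2}N\qquad\text{and}\qquad\|\mathcal G(y_k)\|^2\ge\gamma\frac{r\mu M^2}{N^2}.$$

*In both cases $F(x_0)\ge F(x_1)\ge\dots\ge F(x_N)$.*

By the last assertion, restarting whenever the objective increases [11] does not change these runs.

**Corollary 2.5** (Exact rates)**.** *Let $0<r\le\mu$ and $\lambda=2\mu$, and let $N$ be sufficiently large in terms of $r/\mu$. Over problems with constants $(\mu,r,M)$ and convex $h\circ c$, the worst-case values are as follows, up to absolute constant factors.*

| Method | $F(x_N)-F^*$ | $\min_{j\le N}\lVert\mathcal G(y_j)\rVert^2$ |
|---|---|---|
| DK | $rM^2/\sqrt N$ | $r\mu M^2/N$ |
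| DP | $rM^2/N$ | $r\mu M^2/N^2$ |

*In both measures, DP is optimal up to a constant factor among all instances of Algorithm 1.*

## 3 Convergence analysis

Write $d_k:=x_k-x_{k-1}$ for the step and $e_k:=y_{k+1}-x_k$ for the extrapolation. In Algorithm 1 we have $e_0=0$ and $e_k=a_{k+1}(v_k-x_k)$. Therefore

$$e_k=b_kd_k\ \text{ with }\ b_k=\tfrac{k-1}{k+2}\quad\text{after (E)},\qquad\qquad\|e_k\|\le a_{k+1}M\quad\text{after (P)}.\tag{3}$$

For DK, combining (2) and (3) gives

$$\|e_k\|\le M\sqrt{a_{k+1}}\qquad\text{for all }k\ge0.\tag{4}$$

### 3.1 The upper bound

We start from the usual three-point inequality.

**Lemma 3.1.** *For all $y\in\mathbf R^n$ and $z\in\operatorname{dom}g$,*

$$F(S(y))+\tfrac\lambda2\|z-S(y)\|^2\le F(z)+\tfrac{\lambda+r}2\|z-y\|^2.$$

*Proof.* Let $F_y(z):=g(z)+h(c(y)+\nabla c(y)(z-y))$. For $w\in\operatorname{dom}h^\star$, the definition of $r$ gives

$$\langle w,c(y)+\nabla c(y)(z-y)\rangle\le\langle w,c(z)\rangle+\tfrac r2\|z-y\|^2.$$

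Subtracting $h^\star(w)$ and taking the supremum over $w$ yields

$$F_y(z)\le F(z)+\tfrac r2\|z-y\|^2.\tag{5}$$

The function $F_y+\frac\lambda2\|\cdot-y\|^2$ majorizes $F$ because $\lambda>L\beta$. It is $\lambda$-strongly convex and is minimized at $S(y)$. Together with (5), this proves the claim. □

Let $x^*$ minimize $F$; a minimizer exists by (*i*). If $F$ is convex, apply the lemma to the prox-linear method with $z=a_kx^*+(1-a_k)x_{k-1}$. This gives

$$F(x_k)-F^*\le(1-a_k)(F(x_{k-1})-F^*)+\lambda a_k^2M^2,$$

and hence the bound $F(x_N)-F^*\le4\lambda M^2/N$ mentioned in the introduction. For DK we use a weight of order $\sqrt{a_k}$ instead, which matches the test (2).

*Proof of Theorem 2.3.* Put $\tau_k:=\sqrt{a_k}/4$, and define

$$p_k:=e_k+\tau_{k+1}(x_k-x^*),\qquad\hat p_k:=d_k+\tau_k(x_{k-1}-x^*),\qquad\Phi_k:=F(x_k)-F^*+\tfrac\lambda2\|p_k\|^2.$$

By (4), we have $\|p_k\|\le5\tau_{k+1}M$. Apply Lemma 3.1 with $y=y_k$ and $z=\tau_kx^*+(1-\tau_k)x_{k-1}$. Convexity of $F$ gives

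$$F(x_k)-F^*+\tfrac\lambda2\|\hat p_k\|^2\le(1-\tau_k)\Phi_{k-1}+\tfrac{r+\lambda\tau_k}2\|p_{k-1}\|^2.\tag{6}$$

We claim that

$$\|p_k\|^2\le\|\hat p_k\|^2+120\tau_k^3M^2\qquad\text{for }k\ge7.\tag{7}$$

For such $k$ we have $a_k\le\frac14$, and so $a_k\le2\tau_k$.

If iteration $k$ uses (P), then $\|d_k\|>4\tau_kM$, and therefore $\|\hat p_k\|\ge3\tau_kM$. By (3), $\|p_k\|\le(a_k+\tau_k)M\le3\tau_kM$. Thus (7) holds.

If iteration $k$ uses (E), then $\|d_k\|\le\frac{16}3\tau_kM$ and

$$p_k-\hat p_k=(b_k-1+\tau_k)d_k+(\tau_{k+1}-\tau_k)(x_k-x^*).$$

Here $0\le1-b_k\le3\tau_k$ and $0\le\tau_k-\tau_{k+1}\le\tau_ka_k/4\le\tau_k^2/2$. Hence $\|p_k-\hat p_k\|\le12\tau_k^2M$. Now (7) follows from $\|p_k\|^2-\|\hat p_k\|^2\le2\langle p_k,p_k-\hat p_k\rangle$.

Set $B_k:=(r\tau_k+\lambda\tau_k^2)M^2$. Inequalities (6) and (7) yield

$$\Phi_k\le(1-\tau_k)\Phi_{k-1}+73\tau_kB_k\qquad\text{for }k\ge7.$$

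We show by induction that $\Phi_k\le1320B_k$. For $1\le k\le32$, use Lemma 3.1 with $z=x^*$ and the bound $\|y_k-x^*\|\le2M$. This gives $\Phi_k\le5\lambda M^2$, which suffices because $\tau_k^2\ge1/264$. For $k\ge33$ we have $B_{k-1}/B_k\le1+1/k\le1+\tau_k/2$, and so

$$\Phi_k\le1320(1-\tau_k/2)B_k+73\tau_kB_k\le1320B_k.$$

Substituting $\tau_N=(8(N+1))^{-1/2}$ completes the proof. □

### 3.2 The spiral

The map in Example 2.1 satisfies $c(xy)=c(x)c(y)$. Differentiating this identity shows that

$$\|\nabla c(y)\|=|y|\,\|\nabla c(1)\|\qquad\text{and}\qquad\|\nabla^2c(y)\|=\|\nabla^2c(1)\|\qquad\text{for }y\ne0.$$

Thus $c$ is $C^1$ on the plane and $\mu=\|\nabla^2c(1)\|$. The phase $\arg x+\log|x|$ has gradient $(1,1)$ at $x=1$, so $\mu=2q^2+\mathcal O(q)$. In particular, $\lambda/q^2\to2K$ as $q\to\infty$.

**Lemma 3.2.** *Let $g=0$. For all large $q$, there is $\alpha\in\mathbf C$ with $0<|1-\alpha|<1$ such that*

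$$S(y)=\sigma y\quad\text{for all }y,\qquad\text{where }\sigma=\frac1{1-\alpha^2}\text{ and }|\sigma|<1.$$

*Proof.* Clearly $S(0)=0$. For $y\neq0$, substitute $x=y(1+z)$ with $z=z_1+iz_2$. The objective defining $S(y)$ becomes $|y|^2$ times

$$R(z)+\tfrac\lambda2|z|^2,\qquad\text{where }R(z):=\big|1+2z_1+iq(z_1+z_2)\big|.$$

Let $z$ be its minimizer. Then $S(y)=\sigma y$ with $\sigma=1+z$.

Comparing with the value at zero gives $2z_1+\frac\lambda2|z|^2\le0$, and hence $|z|\le4/\lambda$. So $q^2z$ stays bounded and $R(z)\to1$ as $q\to\infty$. The optimality conditions are

$$\lambda z_1+\frac{2(1+2z_1)+q^2(z_1+z_2)}{R(z)}=0,\qquad\lambda z_2+\frac{q^2(z_1+z_2)}{R(z)}=0.$$

Passing to the limit and solving the resulting linear system, we find

$$q^2z\to Z:=\frac{-(2K+1)+i}{2K(K+1)}.$$

Since $\operatorname{Re}Z<0$, we have $0<|\sigma|<1$ for large $q$. Let $\alpha$ be the principal square root of $1-1/\sigma$. As $Z$ is not real, $q\alpha\to\sqrt Z$ and $\operatorname{Re}\sqrt Z>0$. Hence $|1-\alpha|^2=1-2\operatorname{Re}\alpha+|\alpha|^2$ lies in $(0,1)$ for large $q$. □

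Fix such a $q$, and put

$$\varrho:=\frac1{|1-\alpha|}>1,\qquad\kappa:=\frac{|1-\alpha|}{|1+\alpha|}<1,\qquad U_k:=|e_k+\alpha x_k|.$$

Call an index $k$ *good* if $U_k>0$ and $|e_k-\alpha x_k|\le\kappa^{-1/2}U_k$. The index $0$ is good whenever $x_0\ne0$.

**Lemma 3.3.** *There is $A\ge1$, depending only on $\alpha$, with the following property. If $k-1$ is good and $x_k=\sigma y_k$, then $U_{k-1}$, $|d_k|$ and $|x_k|$ are within a factor $A$ of one another. If in addition $e_k=bd_k$ with $b\in[0,1]$, then $k$ is good and*

$$b\varrho U_{k-1}\le U_k\le\varrho U_{k-1}.$$

*Proof.* From $(1-\alpha^2)x_k=x_{k-1}+e_{k-1}$ we obtain

$$d_k+\alpha x_k=\frac{e_{k-1}+\alpha x_{k-1}}{1-\alpha},\qquad d_k-\alpha x_k=\frac{e_{k-1}-\alpha x_{k-1}}{1+\alpha}.$$

Thus $W:=|d_k+\alpha x_k|$ equals $\varrho U_{k-1}$, and $|d_k-\alpha x_k|\le\sqrt\kappa\,W$. Both $|d_k|$ and $|\alpha x_k|$ therefore lie in $[\frac{1-\sqrt\kappa}2W,\,W]$, which proves the first claim.

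The same comparison gives $\langle d_k,\alpha x_k\rangle\ge0$. Expanding squares, we deduce

$$|bd_k-\alpha x_k|\le|bd_k+\alpha x_k|\qquad\text{and}\qquad\max\{bW,|\alpha x_k|\}\le|bd_k+\alpha x_k|\le W.$$

This proves the second claim. □

*Proof of Theorem 2.2.* If $g$ is the indicator of a disk, then $S(y)=\sigma y$ whenever $\sigma y$ lies in that disk. Part 1 therefore follows from $|\sigma|<1$.

In part 2, Lemma 3.3 shows that all indices are good and that $U_k/U_{k-1}\to\varrho$. Hence $|x_k|^{1/k}\to\varrho$.

For part 3, we may take $M=1$ by homogeneity. Put $B:=2(A+1)$. Fix $k_0\ge6$, depending only on $\alpha$ and large enough for the estimates below. Under update (E) with an inactive constraint, each iterate is a fixed multiple of $x_0$. So for small $x_0\ne0$, the first $k_0$ iterations use (E), and the following statement holds at $k=k_0$:

$$x_j=\sigma y_j\text{ and }j\text{ is good for all }1\le j\le k,\qquad\text{and}\qquad|x_k|\le B/\sqrt k.\tag{8}$$

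Let $k>k_0$ and assume (8) for $k-1$. If iteration $k-1$ used (E), then (2) gives $|d_{k-1}|\le2/\sqrt k$, and so

$$|\sigma y_k|\le|x_{k-1}|+|d_{k-1}|\le(A+1)|d_{k-1}|\le B/\sqrt k.$$

If it used (P), then since $|\sigma|<1$ and $k_0$ is large,

$$|\sigma y_k|\le|\sigma|\Big(\frac B{\sqrt{k-1}}+\frac2k\Big)\le\frac B{\sqrt k}.$$

We may assume $B/\sqrt{k_0}\le\frac12$, so $x_k=\sigma y_k$ in both cases.

It remains to check that $k$ is good. If iteration $k$ uses (E), this follows from Lemma 3.3, which for large $k_0$ also gives

$$U_k\ge\tfrac{1+\varrho}2U_{k-1}.\tag{9}$$

If it uses (P), then $|x_k|\ge|d_k|/A\ge1/(A\sqrt k)$, while $|e_k|\le2/k$. Thus $|e_k|/|\alpha x_k|\le2A/(|\alpha|\sqrt{k_0})$. For large $k_0$, it follows that $k$ is good and that

$$U_k\ge\frac{|\alpha|}{2A\sqrt k}.\tag{10}$$

Hence (8) holds for all $k\ge k_0$.

The sequence $U_k\le A|x_{k+1}|$ is bounded, so by (9) some iteration after $k_0$ uses (P). From then on, (10) holds at every index: it holds after each use of (P), and (9) preserves it. Therefore $|x_k|\ge|\alpha|/(2A^2\sqrt k)$ for all large $k$. Together with (8), this gives the bounds on $F(x_k)=|x_k|^2$.

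Finally, $\mathcal G(y_k)=\lambda(\sigma^{-1}-1)x_k$ is nonzero for every $k$, and the last assertion follows. □

**Remark 3.4.** The map $c$ is not twice differentiable at the origin, but the divergence does not depend on this. Let $\vartheta$ be a smooth function equal to $\pi/2$ near $0$ and to $0$ on $[1,\infty)$. The map

$$x\mapsto\big(\cos\vartheta(|x|)\,c(x),\ \sin\vartheta(|x|)\,|x|^2\big)\in\mathbf R^3$$

is $C^\infty$, has norm $|x|^2$, and again has $\mu=2q^2+\mathcal O(q)$. The orbits in part 2 are linear in $x_0$ and satisfy $\inf_k|y_k|>0$. For large $|x_0|$ they avoid the unit disk, so they are also orbits for the smooth map.

### 3.3 The lower bounds

The hard problem involves the maximum of two smooth functions $c_0>c_1$. The second function has no effect on the objective. However, when the iterates travel around a regular polygon, the linearization of $c_0$ at $y_k$ falls below that of $c_1$ at $x_k$. The method then follows $c_1$, whose gradient sustains the rotation and cancels the direction of descent.

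This mechanism works once $b_k$ is close to one. The next lemma supplies two auxiliary coordinates that guide the iterates until then. We take $b_k$ from (3) and set $b_0:=0$.

**Lemma 3.5.** *For every integer $J\ge1$, there are a real $\varepsilon>0$ and unit complex numbers $\xi_{-1}=\xi_0,\xi_1,\dots$ with the following properties. The real parts $\operatorname{Re}\xi_k$ are nondecreasing, $\xi_k=\xi_J$ for $k\ge J$, and the vectors*

$$\zeta_k:=\xi_{k-1}+b_{k-1}(\xi_{k-1}-\xi_{k-2})+\varepsilon-\xi_k$$

*satisfy $\langle\zeta_k,\xi_j-\xi_k\rangle\le0$ for all $k\ge1$ and $j\ge0$. The inequality is strict if $k<J$ and $j\ne k$.*

*Proof.* Let $\xi_{-1}=\xi_0=\exp(i\pi/4)$. For $1\le k\le J$, set

$$\pi_k:=\xi_{k-1}+b_{k-1}(\xi_{k-1}-\xi_{k-2}),\qquad\xi_k:=\frac{\pi_k+\varepsilon}{|\pi_k+\varepsilon|},$$

and keep the sequence constant afterwards. By continuity, all these points lie in the open first quadrant when $\varepsilon$ is small. Induction gives $\arg\xi_k<\arg\pi_k\le\arg\xi_{k-1}$ for $1\le k\le J$. So $\xi_0,\dots,\xi_J$ are distinct, their real parts increase, and their imaginary parts decrease.

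For $k\le J$ we have $|\pi_k+\varepsilon|>|\pi_k|\ge1$. Thus $\zeta_k$ is a positive multiple of $\xi_k$, which gives the claims for these $k$. For $k>J$, both $\zeta_k$ and $\xi_k-\xi_j$ lie in the closed fourth quadrant, so their inner product is nonnegative. □

We now construct a single trajectory that serves for both parts of Theorem 2.4.

**Lemma 3.6.** *Let $\lambda=1$, $g=0$ and $0<r\le\frac12$. There are $\theta\in(0,\frac1{10}]$, an integer $J$ and a constant $C$, all depending only on $r$, such that $\theta^2\ge\gamma_0r$ for an absolute constant $\gamma_0>0$ and the following holds. For every $T\ge1$, there is a pair $(h,c)$ on $\mathbf R^5$ with $L\beta=\frac12$, convexity parameter $r$ and convex $h\circ c$. Moreover, there are points $x_0,x^\circ$ such that Algorithm 1, run with (E) at every step, satisfies:*

- (*a*) *$F(x_k)$ is nonincreasing and $F(x_k)-F(x^\circ)\ge\theta^3T$ for all $k\ge0$;*
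- (*b*) *$\|x_k-y_k\|\ge\theta^2/2$ for all $k\ge1$;*
- (*c*) *$\|x_k\|\le C\sqrt T$ for all $k$, $\ \|x^\circ\|\le T+C\sqrt T$, and $\|d_k\|\le\theta$ for $k>J$.*

*Proof.* Write $x=(u,t,\xi)\in\mathbf C\times\mathbf R\times\mathbf C$. For an integer $q$ chosen below, set

$$\theta:=2\pi/q,\qquad\omega:=\exp(i\theta),\qquad s:=2-2\cos\theta,\qquad\eta:=2\omega^{-1}-\omega^{-2}=1+s\omega^{-1}.$$

For $\theta\le\frac1{10}$ we have $0.99\,\theta^2\le s\cos\theta\le s\le\theta^2$.

*Step 1: a small perturbation.* Fix a smooth function $\chi\colon\mathbf C\times\mathbf R\to[0,1]$, supported in the unit ball and equal to one near the origin. For $j$ modulo $q$, let

$$Y_j:=(\omega^j\eta,\,0),\qquad V_j:=-\big(i\omega^js\sin\theta,\ \theta^3\big),$$

and define on $\mathbf C\times\mathbf R$ the function

$$\psi(z):=\sum_{j=0}^{q-1}\chi\Big(\frac{100(z-Y_j)}\theta\Big)\langle V_j,z-Y_j\rangle.$$

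For $\theta\le\frac1{10}$ the summands have disjoint supports, and $\|V_j\|\le2\theta^3$. Hence

$$|\psi|\le\theta^4/50,\qquad\|\nabla^2\psi\|\le C_0\theta^2,$$

for an absolute constant $C_0\ge25$. Let $q$ be the least positive integer with $C_0\theta^2\le r/2$. Then $\theta\le\frac1{10}$ and $\theta^2\ge r/(8C_0)$.

*Step 2: the problem.* Let $J$ and $\Lambda>0$ be parameters, fixed in Steps 3 and 4 respectively. Take $\varepsilon,\xi_k,\zeta_k$ from Lemma 3.5, and set

$$x_k:=(\omega^k,0,\Lambda\xi_k),\qquad x^\circ:=(0,-T,\Lambda\xi_J),\qquad P:=\operatorname{conv}\{x^\circ,x_0,x_1,\dots\}.$$

The set $P$ is a polytope, since the sequence $x_k$ is eventually periodic. With $\ell(x):=\theta^3t-\Lambda\varepsilon\operatorname{Re}\xi$, define

$$c_0(x):=\ell(x)+\tfrac18\max\{|u|-1,0\}^2,\qquad c_1(x):=\ell(x)-\tfrac{\theta^4}{32}+\psi(u,t).$$

For a constant $\Gamma>0$ fixed in Step 4, let

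$$c(x):=\big(c_0(x),c_1(x),\Gamma x\big),\qquad h(z_0,z_1,z):=\max\{z_0,z_1\}+\operatorname{dist}(z,\Gamma P).$$

The function $h$ is $\sqrt2$-Lipschitz. The gradients of $c_0$ and $c_1$ are Lipschitz with constants $\frac14$ and $\frac r2\le\frac14$. We may therefore take $\beta=\sqrt2/4$, so that $L\beta=\frac12$.

For $w\in\operatorname{dom}h^\star$, the first two coordinates of $w$ are nonnegative and sum to one. As $c_0$ is convex, $r$ is a valid convexity parameter. Finally, $c_1<c_0$ everywhere, so

$$h\circ c=c_0+\Gamma\operatorname{dist}(\cdot,P)$$

is convex.

Let $y_1=x_0$ and $y_{k+1}=x_k+b_kd_k$. We must show that $x_k=S(y_k)$. Choose an index $i_k\in\{0,1\}$ maximizing $c_i(y_k)+\langle\nabla c_i(y_k),x_k-y_k\rangle$, and put

$$\nu_k:=y_k-x_k-\nabla c_{i_k}(y_k).$$

The subdifferential of $\operatorname{dist}(\cdot,P)$ at $x_k$ is the intersection of $N_P(x_k)$ with the unit ball. It therefore suffices to prove

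$$\nu_k\in N_P(x_k)\qquad\text{and}\qquad\|\nu_k\|\le\Gamma.\tag{11}$$

For either value of $i_k$, the $\xi$-component of $\nu_k$ is $\Lambda\zeta_k$. The choice of $i_k$ and the $(u,t)$-component of $\nu_k$ do not depend on $J,\varepsilon,\Lambda,T$ or $\Gamma$.

*Step 3: late iterations.* The $(u,t)$-component of $y_k$ is $(\omega^k\eta_k,0)$, where $\eta_k\to\eta$. Put $D:=|\eta|-1\ge s\cos\theta$. The linearization of $c_0-\ell$ at $y_k$, evaluated at $x_k$, tends to

$$\frac{D^2}8+\frac D4\Big\langle\frac\eta{|\eta|},1-\eta\Big\rangle\le-\frac{D^2}8<-\frac{\theta^4}{10}.$$

For large $k$, the function $\psi$ agrees with $\langle V_k,\cdot-Y_k\rangle$ near $(\omega^k\eta_k,0)$. The linearization of $c_1-\ell$ at $y_k$, evaluated at $x_k$, then equals

$$-\frac{\theta^4}{32}-s^2\sin^2\theta>-\frac{\theta^4}{20}.$$

Thus for large $k$ we have $i_k=1$, and

$$\nu_k=(\omega^kw_k,\ 0,\ \Lambda\zeta_k),\qquad\text{where }w_k:=\eta_k-1+is\sin\theta\ \longrightarrow\ s\cos\theta>0.$$

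Fix $J\ge2$, depending only on $\theta$, such that for all $k\ge J$ this formula holds with $w_k\neq0$ and $|\arg w_k|<\theta/2$. For these $k$,

$$\langle\omega^kw_k,\omega^j-\omega^k\rangle\le0\ \text{ for every }j,\qquad\langle\omega^kw_k,0-\omega^k\rangle<0.$$

Together with Lemma 3.5, these inequalities give $\langle\nu_k,x-x_k\rangle\le0$ for all $x\in\{x^\circ,x_0,x_1,\dots\}$. Hence $\nu_k\in N_P(x_k)$ for $k\ge J$.

*Step 4: early iterations.* Let $B>0$ bound the norms of the $(u,t)$-components of $\nu_1,\dots,\nu_{J-1}$. By Lemma 3.5, there is $\delta>0$ such that $\langle\zeta_k,\xi_j-\xi_k\rangle\le-\delta$ for $1\le k<J$ and $j\ne k$. Both $B$ and $\delta$ depend only on $r$.

For $1\le k<J$, and for $x=x^\circ$ or $x=x_j$ with $j\ne k$, we obtain

$$\langle\nu_k,x-x_k\rangle\le B(2+T)-\Lambda^2\delta.$$

Choose $\Lambda:=\sqrt{3BT/\delta}$, which makes the right side nonpositive. Then choose $\Gamma>\sup_k\|\nu_k\|$; the supremum is finite because the sequences $x_k$ and $y_k$ are bounded. This proves (11) for every $k$.

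*Step 5: the estimates.* On $P$ we have $F=\ell$. Thus $F(x_k)=-\Lambda^2\varepsilon\operatorname{Re}\xi_k$ and $F(x^\circ)=-\theta^3T-\Lambda^2\varepsilon\operatorname{Re}\xi_J$, which gives (*a*).

The $u$-component of $y_k$ lies on the line through $\omega^{k-2}$ and $\omega^{k-1}$. The distance from $\omega^k$ to this line is $2\sin(\theta/2)\sin\theta\ge\theta^2/2$, which gives (*b*).

Property (*c*) holds with $C:=1+\sqrt{3B/\delta}$. □

*Proof of Theorem 2.4.* Multiplying $h$ and $\lambda$ by the same constant, we may assume $\mu=\frac12$ and $\lambda=1$. It also suffices to treat one value of $M$. Indeed, for $R>0$, replace $c$ by $R^2c(\cdot/R)$ and $h$ by $R^2h(\cdot/R^2)$, and dilate the domain by $R$. This preserves $L$, $\beta$ and $r$, dilates the iterates, and multiplies both sides of each claimed inequality by $R^2$.

Take the problem of Lemma 3.6 with $T=M/4$, and let $g$ be the indicator of the ball $\{\|x\|\le M/2\}$. In both parts, $M$ will tend to infinity with $N$. By (*c*), for large $N$ the ball contains $x^\circ$ and every $x_k$. Adding $g$ therefore preserves the equalities $x_k=S(y_k)$. As long as the algorithm follows this trajectory, (*a*) and (*b*) give monotonicity of the values and

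$$F(x_k)-F^*\ge\frac{\theta^3M}4,\qquad\|\mathcal G(y_k)\|^2\ge\frac{\theta^4}4.\tag{12}$$

Below, the constants in $\mathcal O(\cdot)$ depend only on $r$.

For part 1, set $M:=\theta\sqrt N$. If $J<k\le N$, then $\|d_k\|\le\theta=M/\sqrt N\le M\sqrt{a_k}$. If $k\le J$, then $\|d_k\|=\mathcal O(\sqrt M)\le M\sqrt{a_J}$ for large $N$. So (2) holds for all $k\le N$, and DK follows the trajectory. The right sides of (12) equal

$$\frac{\theta^2M^2}{4\sqrt N}\qquad\text{and}\qquad\frac{\theta^2M^2}{4N}.$$

For part 2, set $M:=4\theta N$. By (*c*), the points $v_k=x_{k-1}+d_k/a_k$ given by (E) satisfy

$$\|v_k\|\le N\theta+\mathcal O(\sqrt M)\le M/2\qquad\text{for }k\le N,$$

provided $N$ is large. We claim that (P) returns the same points. Substitute $x=y_k+a_k(z-v_{k-1})$ in (P). Apart from the term $g(z)$, its objective becomes

$$\frac1{a_k}\Big(h\big(c(y_k)+\nabla c(y_k)(x-y_k)\big)+\frac\lambda2\|x-y_k\|^2\Big).$$

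By Lemma 3.6, this expression is minimized at $x=x_k$, that is, at $z=x_{k-1}+d_k/a_k$. This point is feasible, so it solves (P). By induction, every run of Algorithm 1 follows the trajectory for $N$ iterations. The right sides of (12) now equal

$$\frac{\theta^2M^2}{16N}\qquad\text{and}\qquad\frac{\theta^2M^2}{64N^2}.$$

Since $\theta^2\ge\gamma_0r$, both parts follow. □

*Proof of Corollary 2.5.* Theorem 2.4 gives all the lower bounds. Theorem 2.3 gives the upper bound on function values for DK once $N\ge(\mu/r)^2$. The other three upper bounds come from the analyses in [4, 5], which we recall briefly.

Let $z_k:=a_kx^*+(1-a_k)x_{k-1}$. The following inequality is [4, Lemma 3.3]; its proof covers either update and does not use the test (2):

$$\begin{aligned}F(x_k)\le{}&h\big(c(y_k)+\nabla c(y_k)(z_k-y_k)\big)+a_kg(x^*)+(1-a_k)g(x_{k-1})\\&+\tfrac{\lambda a_k^2}2\big(\|x^*-v_{k-1}\|^2-\|x^*-v_k\|^2\big)-\tfrac{\lambda-\mu}2\|x_k-y_k\|^2.\end{aligned}$$

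Apply (5), convexity of $h\circ c$, and the identity $z_k-y_k=a_k(x^*-v_{k-1})$. Subtract $F^*$, divide by $a_k^2$ and sum, using $a_1=1$ and $(1-a_k)/a_k^2\le1/a_{k-1}^2$. This gives

$$\frac{F(x_N)-F^*}{a_N^2}+\frac{\lambda-\mu}{2\lambda^2}\sum_{k=1}^N\frac{\|\mathcal G(y_k)\|^2}{a_k^2}\le\frac{\lambda M^2}2+\frac r2\sum_{k=1}^N\|x^*-v_{k-1}\|^2.$$

For DP, every $v_k$ lies in $\operatorname{dom}g$, so the last sum is at most $NM^2$. For DK, inequality (4) gives $\|x^*-v_{k-1}\|\le2M/\sqrt{a_k}$, so that sum is at most $4N^2M^2$. Since $\sum_{k\le N}a_k^{-2}\ge N^3/12$, the remaining upper bounds follow for $N\ge\mu/r$. □

## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. In *Proceedings of AISTATS*, 2020.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

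[3] O. Devolder, F. Glineur, and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146:37–75, 2014.

[4] D. Drusvyatskiy and C. Kempton. An accelerated algorithm for minimizing convex compositions. *Preprint*, April 30, 2016.

[5] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 178:503–558, 2019.

[6] Y. Du. When a relaxed PEP is exact: the sharp queried-gradient rate of Nesterov's fast gradient method. *Preprint arXiv:2608.26719*.

[7] S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Program.*, 156:59–99, 2016.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Preprint arXiv:2307.11291*.

[9] A.S. Lewis and S.J. Wright. A proximal method for composite minimization. *Math. Program.*, 158:501–546, 2016.

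[10] Yu. Nesterov. Modified Gauss-Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.*, 22(3):469–483, 2007.

[11] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 15:715–732, 2015.

[12] B. Wen, X. Chen, and T.K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. *SIAM J. Optim.*, 27(1):124–145, 2017.

[13] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. *Preprint arXiv:2612.00355*.

[14] Accelerated Gauss-Newton methods: uniform optimality with inexact, sketched and stochastic linearizations. *Preprint arXiv:2612.45365*.
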